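# The Price of Modality Weighting in Wasserstein Minimax Regret Is π/2

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $K$ modalities can shift by its own amount, a common remedy is to merge the $K$ transport budgets into one modality-weighted Wasserstein ball. For worst-case risk, the best weights lose nothing. For worst-case *regret* this duality fails, and a poor choice of weights can cost a factor of order $K$. We prove that for least squares the best weights lose **at most a factor $\pi/2$**, for every number of modalities, every dimension, all radii and every nondegenerate data distribution. The constant is sharp. The best weights and predictor are found together by one convex program, in polynomial time. Unless P = NP, no polynomial-time method certifies regret within a smaller factor, so learning the weights is an optimal approximation algorithm. For vector responses the loss is below 14, whatever the number of outputs. For logistic regression it is bounded in terms of curvature alone. Without a curvature bound it is unbounded already for two modalities.

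## 1 Introduction

Minimax regret optimization (MRO) seeks a predictor whose excess risk is small under every plausible test distribution (Agarwal & Zhang, 2022). In multimodal learning, plausibility is naturally specified one modality at a time: images may drift by $\rho_1$, laboratory values by $\rho_2$, and so on. Anonymous (n.d.) proposed to express such heterogeneity through a single Wasserstein ball with a weighted cost, whose quadratic form is

$$c(z,z')=\sum_{k=1}^K\alpha_k|z_k-z_k'|^2 .$$

That paper leaves the learning of the weights $\alpha$ as an open bilevel problem. Behind it lies a more basic question: *can any weights make one ball represent $K$ separate budgets?*

A ball that covers all the separate shifts also lets the adversary move budget between modalities. For risk, Lagrange multipliers remove this advantage, because risk is linear in the distribution. Regret is convex in the distribution, and the argument breaks down. Nietert & Kuhn (2026) recently showed that least-squares regret nevertheless has no duality gap when there is one budget. We determine what happens with any number of budgets.

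Our contributions are as follows.

- **Theory.** For least squares, the best weighted ball overstates the worst-case regret of every predictor by at most $\pi/2$, and this is sharp (Theorem 3.1). An absolute constant also holds for vector responses (Theorem 3.4).
- **Algorithms.** The bilevel problem over weights and predictors is a polynomial-time convex program (Theorem 3.2). For fixed $K$, the problem with separate budgets can itself be solved to any accuracy in polynomial time (Proposition 3.2).
- **Hardness.** Improving on $\pi/2$ is NP-hard. Even without a certificate, the optimal predictor admits no approximation scheme unless P = NP (Theorem 3.3).
- **Application.** For logistic regression, weighting loses a factor independent of $K$ under a curvature bound. Both the curvature bound and the quadratic cost matter (Theorem 4.1 and Proposition 4.1).

The constant is that of the little Grothendieck inequality, which is the special case of Theorem 3.1 with a pure-noise response and the zero predictor. The main work is to show that the constant survives in general, where the shift changes the residual, the feature covariance and the oracle predictor simultaneously. Appendix A discusses related work.

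## 2 Problem Formulation and Preliminaries

Let $z=(x,y)\in\mathbb R^d\times\mathbb R$ have nominal law $P$, for example an empirical distribution. Its coordinates are partitioned into blocks $0,1,\dots,K$. Blocks $1,\dots,K$ are the modalities, with budgets $\rho_k>0$. Block $0$ is never moved and may be empty. The response may belong to any block. Sums over $k$ run from $1$ to $K$.

We work on a probability space carrying $z$ and an independent uniform variable, so that every coupling with $P$ can be realized. Let $H$ be its $L^2$ space. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean norm. A vector $v\in\mathbb R^d$ is identified with $(v,0)$, its blocks are $v_k$, and $Xv=v\cdot x\in H$. Throughout, $\gamma=\sqrt{2/\pi}$.

**Assumption 2.1 (Moments).** $\mathbb E|z|^2<\infty$ and $\Sigma=\mathbb E[xx^\top]\succ0$.

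**Definition 2.1 (Ambiguity sets).** A *perturbation* is a square-integrable random vector $\delta$ with $\delta_0=0$. Its costs are $c_k(\delta)=\mathbb E|\delta_k|^2$. For $\alpha\in(0,\infty)^K$, let

$$\mathcal U=\{\delta: c_k(\delta)\le\rho_k^2\ \ \forall k\},\qquad \mathcal U_\alpha=\Big\{\delta:\sum_k\alpha_kc_k(\delta)\le\sum_k\alpha_k\rho_k^2\Big\}.$$

The laws of $z+\delta$ for $\delta\in\mathcal U$ form a multi-transport hyperrectangle (Chaouach et al., 2023). Those for $\delta\in\mathcal U_\alpha$ form the smallest $\alpha$-weighted 2-Wasserstein ball around $P$ that contains it.

**Definition 2.2 (Regret and price).** Let $R_\delta(w)$ be the risk of the linear predictor $w\in\mathbb R^d$ under the law of $z+\delta$, and let $\mathrm{Regret}_\delta(w)=R_\delta(w)-\inf_{w'}R_\delta(w')$. Put

$$\phi(w)=\sup_{\delta\in\mathcal U}\mathrm{Regret}_\delta(w),\qquad \phi_\alpha(w)=\sup_{\delta\in\mathcal U_\alpha}\mathrm{Regret}_\delta(w),\qquad \mathrm{OPT}=\inf_w\phi(w).$$

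When $\mathrm{OPT}>0$, the *price of weighting* is $\inf_{\alpha,w}\phi_\alpha(w)/\mathrm{OPT}$.

A *feasible mixture* is a finite family of perturbations $\delta^j$, with probabilities $\omega_j$, such that $\sum_j\omega_jc_k(\delta^j)\le\rho_k^2$ for all $k$. Let $\phi^{\rm mix}(w)$ be the supremum of $\sum_j\omega_j\mathrm{Regret}_{\delta^j}(w)$ over feasible mixtures. Finally, define

$$\Psi(w,\lambda)=\sup_\delta\Big\{\mathrm{Regret}_\delta(w)-\sum_k\lambda_kc_k(\delta)\Big\},\qquad F(w,\lambda)=\sum_k\lambda_k\rho_k^2+\Psi(w,\lambda).$$

**Proposition 2.1 (Lagrange duality).** *For a loss convex in $w$, the function $F$ is jointly convex. Moreover, $\phi(w)\le\phi_\lambda(w)\le F(w,\lambda)$ for $\lambda>0$, and $\inf_{\lambda>0}F(w,\lambda)=\phi^{\rm mix}(w)$.*

## 3 Theoretical Analysis

This section treats the squared loss. Section 3.1 determines the price, Section 3.2 studies computation, and Section 3.3 allows vector responses. Proofs are in Appendices C to E.

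### 3.1 Basic Optimization Properties

Fix $w$. Let $\theta=(-w,1)$ and $r=y-w\cdot x$. Let $\hat r=r/\|r\|$, or any unit vector of $H$ if $r=0$. Set

$$a(v)=\langle Xv,\hat r\rangle,\qquad b(v)=\|Xv-a(v)\hat r\|.$$

Call $(s,\tau)\in[0,1]\times\mathbb R_+^K$ *attainable* if some $v\ne0$ satisfies

$$s\,b(v)\le\sqrt{1-s^2}\,|a(v)|+\sum_k\tau_k|v_k|.\tag{1}$$

Informally, the budgets $\tau$ suffice to turn the feature $Xv$ until its correlation with the residual reaches $s$. The remaining budget enlarges the residual.

**Proposition 3.1 (Exact worst-case regret).**

$$\sqrt{\phi(w)}=\max\Big\{s\|r\|+\sum_k\nu_k|\theta_k|\ :\ (s,\tau)\text{ attainable},\ \nu\ge0,\ \tau_k^2+\nu_k^2\le\rho_k^2\ \ \forall k\Big\}.$$

**Theorem 3.1 (Price of weighting).**

(i) *For every $P$, every partition, all budgets and every $w$,*

$$\phi(w)\le\inf_\alpha\phi_\alpha(w)=\phi^{\rm mix}(w)\le\frac\pi2\,\phi(w).$$

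(ii) *The supremum of the price of weighting over all instances is exactly $\pi/2$.*

**Remark 3.1 (The weights must be learned).** Let $x$ be uniform on $\{\pm1\}^K$, with one modality per coordinate. Let $y=x_1$ lie in block $0$, and let $\rho_k=2/\sqrt K$. All modalities have the same variance and budget, so equal weights look natural. For these weights, Proposition 3.1 with a single block gives $\sqrt{\phi_\alpha(w)}=|e_1-w|+2|w|$, whose minimizer is $w=0$. But $\phi(0)=1$ and $\phi(e_1)=4/K$. Equal weights thus return a predictor with at least $K/4$ times the optimal regret.

### 3.2 Computational Properties

The input consists of the rational matrix $\mathbb E[zz^\top]$, the partition and rational budgets. For $\lambda>0$, let $D$ be the diagonal matrix with entries $1/\lambda_k$ on block $k\geq1$ and $0$ on block $0$. Let $D_x$ be its restriction to the features. Put $\eta=1-\theta^\top D\theta$ and $g=\mathbb E[rx]$.

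**Theorem 3.2 (Learning the weights).** *The set*

$$\mathcal C=\Big\{(w,\lambda,t):\ \lambda>0,\ t>0,\ \eta>0,\ \ t\eta\,\Sigma-gg^\top+t\,(t\eta-\|r\|^2)D_x\succeq0\Big\}$$

*is convex. Each of its points certifies $\phi(w)\le\phi_\lambda(w)\le t+\sum_k\lambda_k\rho_k^2$, and*

$$\inf_{\mathcal C}\Big\{t+\sum_k\lambda_k\rho_k^2\Big\}=\inf_{\alpha,w}\phi_\alpha(w)\le\frac\pi2\,\mathrm{OPT}.$$

*A point of $\mathcal C$ within $\varepsilon$ of this infimum can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

The multipliers $\lambda$ are the learned modality weights.

**Theorem 3.3 (Hardness).** *The following hold already for empirical distributions with scalar modalities and a fixed response.*

(i) *For every $\varepsilon>0$, it is NP-hard to compute a number in $[\mathrm{OPT},(\pi/2-\varepsilon)\mathrm{OPT}]$.*

(ii) *For some absolute $\varepsilon_0>0$, it is NP-hard to find $w$ with $\phi(w)\le(1+\varepsilon_0)\mathrm{OPT}$.*

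The hardness comes from the number of modalities and not from their dimensions.

**Proposition 3.2 (Few modalities).** *For each fixed $K$, a predictor with $\phi(w)\le\mathrm{OPT}+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

### 3.3 Vector Responses

Now let $y\in\mathbb R^m$ and $W\in\mathbb R^{m\times d}$, with loss $|y-Wx|^2$. The adversary can turn many feature directions at once, so a different argument is needed.

**Theorem 3.4 (Any number of outputs).** *Suppose that $y$ lies in block $0$ or forms a modality of its own. Then, for every $W$,*

$$\inf_\alpha\phi_\alpha(W)\le(\sqrt5+\sqrt2)^2\,\phi(W)\le14\,\phi(W).$$

## 4 Application: Logistic Regression

Let the labels $y\in\{\pm1\}$ be fixed. Replacing $x$ by $-yx$ preserves all transport costs and turns the loss into $\ell(w\cdot x)$, where $\ell(t)=\log(1+e^t)$. We use these signed features and write $R$ for the nominal risk.

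**Assumption 4.1 (Curvature).** $R$ has a minimizer $w^*$, and for some $\mu>0$ we have $R(w^*+v)-R(w^*)\ge\mu\|Xv\|^2$ whenever $\|Xv\|\le1$.

This assumption concerns only the nominal law, and it is invariant under linear changes of the features.

**Theorem 4.1 (Bounded price).** *Under Assumption 4.1, for all $K$, $d$, $\rho$ and $w$,*

$$\inf_\alpha\phi_\alpha(w)\le32\mu^{-5}\,\phi(w).$$

**Proposition 4.1 (Failure of weighting).**

(i) *Without a lower bound on $\mu$, the price is unbounded for $K=d=2$.*

(ii) *Let $1\le p<2$, and use the costs $\mathbb E|\delta_k|^p$ and budgets $\rho_k^p$ in Definition 2.1. Then the price can be at least $K^{2/p-1}/10$, even with $\mu=1/10$.*

In particular, the cost $\sum_k\alpha_k|z_k-z_k'|$ can lose a factor of order $K$ for every choice of weights.

## 5 Conclusion and Future Work

**Theory.** For least squares, one learned quadratic cost represents any number of modality budgets within a factor $\pi/2$. Unless P = NP, no efficient certificate does better. **Outlook.** We have not optimized the constants in Theorems 3.4 and 4.1, and we do not know whether $\pi/2$ holds for vector responses. The best approximation ratio for a predictor without a certificate lies between $1+\varepsilon_0$ and $\pi/2$ and remains open.

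## References

A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

Anonymous. Wasserstein distributionally robust minimax regret optimization for multimodal machine learning. Manuscript under double-blind review, n.d.

A. Ben-Tal, A. Nemirovski, and C. Roos. Extended matrix cube theorems with applications to μ-theory in control. *Mathematics of Operations Research*, 28, 2003.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015. arXiv:1412.4413.

L. M. Chaouach, T. Oomen, and D. Boskos. Structured ambiguity sets for distributionally robust optimization. arXiv:2310.20657, 2023.

L.-B. Fiechtner and J. Blanchet. Wasserstein distributionally robust regret optimization. arXiv:2504.10796, 2025.

D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity*, 14, 2005.

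A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo*, 8, 1953.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

S. Nietert and D. Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.

R. E. Rietz. A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 19, 1974.

J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28, 2003.

## A Related Work

**Minimax regret optimization.** Fiechtner & Blanchet (2025) develop small-radius expansions of Wasserstein regret and prove that evaluating it is NP-hard for max-affine losses. The closest work is Nietert & Kuhn (2026), who give an exact convex reformulation of least-squares MRO over one 2-Wasserstein ball, including vector responses. For a fixed weight vector, our dual is the scalar-response case of theirs, up to rescaling and the presence of block $0$. We claim no novelty for that case.

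The weighted multimodal model is due to Anonymous (n.d.). We do not use its reformulations, because their derivation replaces the supremum of a difference by a difference of suprema.

**Distributionally robust optimization.** Chaouach et al. (2023) introduce ambiguity sets with several transport budgets and prove strong duality for worst-case expectations over them. Theorem 3.1 gives the exact worst-case duality gap when the expectation is replaced by least-squares regret.

**Grothendieck inequalities.** Gaussian rounding and the extremal example for $\pi/2$ come from Grothendieck (1953), Rietz (1974) and Nesterov (1998). Our reductions start from the matching hardness theorem of Briët et al. (2015). The constant also appears in matrix cube theorems (Ben-Tal et al., 2003), where the uncertainty enters a matrix inequality affinely and the loss is measured in the radius. Our setting is not affine, and the loss is measured in the objective at the given radii.

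## B Proofs of Section 2

*Proof of Proposition 2.1.* The function $F$ is a supremum of jointly convex functions. The two inequalities follow from $\mathcal U\subset\mathcal U_\lambda$ and the definition of $\Psi$.

The value $\phi^{\rm mix}(w)$ is the supremum of a linear function, under $K$ linear constraints, over the convex hull of the points $(c(\delta),\mathrm{Regret}_\delta(w))$. The perturbation $\delta=0$ is a Slater point, so $\phi^{\rm mix}(w)=\inf_{\lambda\ge0}F(w,\lambda)$. Since $F(w,\lambda+\varepsilon\mathbf 1)\le F(w,\lambda)+\varepsilon\sum_k\rho_k^2$, positive $\lambda$ suffice. □

## C Proofs of Section 3.1 (Basic Optimization Properties)

Let $\Pi_\delta$ be the orthogonal projection of $H$ onto $\{v\cdot(z+\delta):v\in\mathbb R^d\}$, the span of the perturbed features. By Pythagoras,

$$\mathrm{Regret}_\delta=\|\Pi_\delta(r+\theta\cdot\delta)\|^2.\tag{2}$$

Sections C.1 and C.2 use only (2), so they are valid for arbitrary $r\in H$ and $\theta\in\mathbb R^{d+1}$.

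They also apply to weighted balls. Multiply block $k$ of $z$ and $\delta$ by $\sqrt{\alpha_k}$, and divide $\theta_k$ by $\sqrt{\alpha_k}$. This leaves (2) unchanged and turns $\mathcal U_\alpha$ into a set $\mathcal U$ with $K=1$. We call this operation *merging*.

### C.1 Proof of Proposition 3.1 (Exact worst-case regret)

The formula follows from the next two lemmas. The maximum exists by compactness, after normalizing $\|Xv\|=1$.

**Lemma C.1.** *For each perturbation $\delta$ there are an attainable $(s,\tau)$ and $\nu\ge0$ such that $\tau_k^2+\nu_k^2=c_k(\delta)$ and $\sqrt{\mathrm{Regret}_\delta}\le s\|r\|+\sum_k\nu_k|\theta_k|$.*

*Proof.* If the regret is zero, take $s=0$ and $\tau=0$. Otherwise let $u$ be the unit vector in the direction of $\Pi_\delta(r+\theta\cdot\delta)$, and write $u=v\cdot(z+\delta)$ with $v\ne0$. Decompose $\delta=u\zeta+\delta^\perp$, where $\zeta=\mathbb E[u\delta]$. Set

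$$s=|\langle u,\hat r\rangle|,\qquad \nu_k=|\zeta_k|,\qquad \tau_k^2=\mathbb E|\delta^\perp_k|^2.$$

Then $\tau_k^2+\nu_k^2=c_k(\delta)$, and $\sqrt{\mathrm{Regret}_\delta}=\langle u,r\rangle+\theta\cdot\zeta$ satisfies the stated bound.

The component of $Xv$ orthogonal to $u$ is $-v\cdot\delta^\perp$, whose norm is at most $\sum_k\tau_k|v_k|$. Writing $a=a(v)$ and $b=b(v)$, its squared norm is

$$a^2+b^2-\langle Xv,u\rangle^2\ \ge\ a^2+b^2-\big(s|a|+\sqrt{1-s^2}\,b\big)^2=\big(sb-\sqrt{1-s^2}\,|a|\big)^2 .$$

This proves (1). □

**Lemma C.2.** *Let $(s,\tau)$ be attainable and let $\nu\ge0$. The supremum of $\sqrt{\mathrm{Regret}_\delta}$ over perturbations with $c_k(\delta)\le\tau_k^2+\nu_k^2$ for all $k$ is at least $s\|r\|+\sum_k\nu_k|\theta_k|$.*

*Proof.* Decreasing $s$ preserves (1), so by taking limits we may assume $s<1$. Take a witness $v$ with $a=a(v)\ge0$. Write $Xv=a\hat r+bf$, where $f\perp\hat r$ is a unit vector.

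If $sb\le\sqrt{1-s^2}\,a$, let $u=Xv/\|Xv\|$. Otherwise let $u=s\hat r+\sqrt{1-s^2}\,f$. In both cases $\langle u,\hat r\rangle\ge s$ and $\langle u,Xv\rangle>0$. By (1), in both cases we can write

$$Xv=\langle Xv,u\rangle u+\Big(\sum_k\tau_k|v_k|\Big)h,\qquad h\perp u,\quad\|h\|\le1.$$

For $t\in(0,1)$, and with the convention $0/0=0$, define

$$\delta_k=t\nu_k\,u\,\frac{\theta_k}{|\theta_k|}-\tau_k\,h\,\frac{v_k}{|v_k|}.$$

Then $c_k(\delta)\le\tau_k^2+\nu_k^2$. Also, $v\cdot(z+\delta)$ is a multiple of $u$, with a coefficient that is affine in $t$ and positive at $t=0$. Hence $u$ lies in the range of $\Pi_\delta$ for all but at most one $t$. For these $t$,

$$\sqrt{\mathrm{Regret}_\delta}\ge\langle u,r+\theta\cdot\delta\rangle\ge s\|r\|+t\sum_k\nu_k|\theta_k|.$$

Let $t\to1$. □

We record a special case. Define

$$N(v)=\sum_k\rho_k|v_k|,\qquad N_\alpha(v)^2=\Big(\sum_k\alpha_k\rho_k^2\Big)\sum_k\frac{|v_k|^2}{\alpha_k}.$$

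These bound $\|v\cdot\delta\|$ on $\mathcal U$ and $\mathcal U_\alpha$ respectively. Let $\kappa$ and $\kappa_\alpha$ be their maxima over $\|Xv\|=1$. If $r$ is orthogonal to the features and $\theta_k=0$ for all $k\ge1$, the proposition and merging give

$$\phi=\|r\|^2\min(1,\kappa^2),\qquad\phi_\alpha=\|r\|^2\min(1,\kappa_\alpha^2).\tag{3}$$

### C.2 Proof of Theorem 3.1(i) (Upper bound)

Every centered Gaussian vector $G$ satisfies

$$\mathbb E|G|\ge\gamma\,(\mathbb E|G|^2)^{1/2}.\tag{4}$$

Indeed, after normalization $|G|^2=\sum_i\sigma_i^2g_i^2$, with standard Gaussians $g_i$ and $\sum_i\sigma_i^2=1$. Concavity of the square root gives $|G|\ge\sum_i\sigma_i^2|g_i|$.

**Averaging.** Take a feasible mixture. Lemma C.1 assigns to each $\delta^j$ a triple $(s_j,\tau^j,\nu^j)$ with a witness $v^j$. Let $\bar s,\bar\tau_k,\bar\nu_k$ be the root mean squares under $\omega$. Then $\bar\tau_k^2+\bar\nu_k^2\le\rho_k^2$, and Minkowski's inequality gives

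$$\Big(\sum_j\omega_j\mathrm{Regret}_{\delta^j}\Big)^{1/2}\le\bar s\|r\|+\sum_k\bar\nu_k|\theta_k|.\tag{5}$$

We claim that $(\gamma\bar s,\bar\tau)$ is attainable, and that $(\bar s,\bar\tau)$ is attainable if $K=1$.

Both claims are trivial if $\bar s=0$ or if $b(v)=0$ for some $v\ne0$. Otherwise, use the homogeneity of (1) to rescale the witnesses so that

$$b(v^j)=s_j\sqrt{\omega_j}.$$

Multiply the $j$th inequality (1) by $\sqrt{\omega_j}$, sum over $j$, and apply Cauchy–Schwarz:

$$\bar s^2\le\sqrt{1-\bar s^2}\,\Big(\sum_ja(v^j)^2\Big)^{1/2}+\sum_k\bar\tau_k\Big(\sum_j|v_k^j|^2\Big)^{1/2}.\tag{6}$$

**Rounding.** Let $v=\sum_jg_jv^j$, with independent standard Gaussians $g_j$. Then $v\ne0$ almost surely, and $\mathbb E\,b(v)\le(\sum_jb(v^j)^2)^{1/2}=\bar s$. By (4) and (6),

$$\mathbb E\Big[\sqrt{1-\bar s^2}\,|a(v)|+\sum_k\bar\tau_k|v_k|-\gamma\bar s\,b(v)\Big]\ge\gamma\bar s^2-\gamma\bar s^2=0.$$

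So the bracket is nonnegative for some $v\neq0$. Since $1-\bar s^2\le1-\gamma^2\bar s^2$, this $v$ is a witness for $(\gamma\bar s,\bar\tau)$. Proposition 3.1 and (5) now give $\phi^{\rm mix}\le\gamma^{-2}\phi=(\pi/2)\phi$.

**One modality.** Here we use the rank-one decomposition of Sturm & Zhang (2003). Let $A=\sum_ja(v^j)^2$ and $B=\sum_j|v_1^j|^2$. By (6) they are not both zero. The quadratic form $q(v)=B\,a(v)^2-A|v_1|^2$ sums to zero over the $v^j$.

If $q$ has opposite signs on two of these vectors, a rotation of the pair makes it vanish on one of them and preserves $\sum_jv^j(v^j)^\top$. After finitely many rotations, $q(v^j)=0$ for all $j$. Then $(a(v^j)^2,|v_1^j|^2)=t_j(A,B)$, with $t_j\geq0$ and $\sum_jt_j=1$.

Since $\sum_jb(v^j)^2=\bar s^2$, some $j$ has $t_j>0$ and $b(v^j)\le\sqrt{t_j}\,\bar s$. Multiplying (6) by $\sqrt{t_j}$ shows that $v^j$ is a witness for $(\bar s,\bar\tau)$. Thus $\phi^{\rm mix}=\phi$ when $K=1$.

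**Conclusion.** A feasible mixture remains feasible after merging. The one-modality case therefore gives $\phi^{\rm mix}\le\phi_\alpha$ for every $\alpha$. Proposition 2.1 gives $\inf_\alpha\phi_\alpha\le\phi^{\rm mix}$. □

### C.3 Proof of Theorem 3.1(ii) (Sharpness)

Define a *noise instance* as follows. The law of $x\in\mathbb R^K$ is symmetric, each coordinate is a modality with budget $\rho$, and $y$ is an independent uniform sign in block $0$. Then $\phi$ and $\phi_\alpha$ are even and convex, so $w=0$ minimizes them. By (3),

$$\mathrm{OPT}=\min(1,\kappa^2),\qquad\kappa^2=\rho^2\max_{\sigma\in\{\pm1\}^K}\sigma^\top\Sigma^{-1}\sigma.\tag{7}$$

Take $\Sigma^{-1}=G+I$ and $\rho^2=n/K^2$, where $G$ is the Gram matrix of independent uniform unit vectors $u_1,\dots,u_K\in\mathbb R^n$.

Normalize $\sum_k\alpha_k=1$. The definition of $\kappa_\alpha$ gives $\rho^2\Sigma^{-1}\preceq\kappa_\alpha^2\operatorname{diag}(\alpha)$. Taking the trace inner product with $G$, which has unit diagonal and rank at most $n$, yields $\kappa_\alpha^2\ge\rho^2\operatorname{tr}G^2\ge1$. Hence $\inf_w\phi_\alpha(w)=1$ for every $\alpha$.

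On the other hand, the uniform law of large numbers gives, as $K\to\infty$,

$$\kappa^2=n\max_{|u|=1}\Big(\frac1K\sum_k|u_k\cdot u|\Big)^2+\frac nK\ \longrightarrow\ n\,\big(\mathbb E|u_1\cdot e_1|\big)^2 .$$

This limit tends to $2/\pi$ as $n\to\infty$. □

## D Proofs of Section 3.2 (Computational Properties)

We use the following published results.

- **Convex optimization** (Grötschel et al., 1988, Section 4.3). Given a membership oracle for a convex body and explicit inner and outer balls, one can weakly minimize a linear function, or a convex function given by an evaluation oracle, in oracle-polynomial time.
- **Few quadratics** (Grigoriev & Pasechnik, 2005). Real solvability of a fixed number of rational quadratic equations, in any number of variables, is decidable in polynomial time.
- **Little Grothendieck hardness** (Briët et al., 2015, Theorem 1.3, squared). For every $\varepsilon>0$, approximating $\max_{\sigma\in\{\pm1\}^K}\sigma^\top A\sigma$ for $A\succeq0$ within a factor $\pi/2-\varepsilon$ is NP-hard.

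### D.1 Proof of Theorem 3.2 (Learning the weights)

**Eliminating $\nu$.** By Lemmas C.1 and C.2, $\Psi$ is the supremum of

$$\Big(s\|r\|+\sum_k\nu_k|\theta_k|\Big)^2-\sum_k\lambda_k(\tau_k^2+\nu_k^2)$$

over attainable $(s,\tau)$ and $\nu\ge0$. If $\eta<0$, the supremum over $\nu$ is infinite. If $\eta>0$, it equals $s^2M-\sum_k\lambda_k\tau_k^2$, where $M=\|r\|^2/\eta$.

**Eliminating $s$ and $\tau$.** Let $\eta,t>0$. Fix $v\neq0$, and write $a=a(v)$, $b=b(v)$ and $q=v^\top D_xv$. Subject to $\sum_k\lambda_k\tau_k^2=n^2$, the maximum of $\sum_k\tau_k|v_k|$ is $n\sqrt q$. So $v$ witnesses a value above $t$ exactly when there are $s,c,n\ge0$ with $s^2+c^2=1$ and

$$tc^2+n^2<(M-t)s^2,\qquad sb\le c|a|+n\sqrt q.$$

Both inequalities are homogeneous in $(s,c,n)$, and the first forces $s>0$. We may therefore drop the normalization and set $s=1$. By Cauchy–Schwarz and $a^2+b^2>0$, they are solvable exactly when $b^2<(M-t)(a^2/t+q)$. Hence $\Psi\le t$ if and only if

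$$t(a^2+b^2)-Ma^2+t(t-M)q\ge0\quad\text{for all }v.$$

We have $a^2+b^2=v^\top\Sigma v$ and $\|r\|a=g\cdot v$. Multiplying by $\eta$ gives the matrix inequality in $\mathcal C$.

**Convexity and value.** We have shown that $\mathcal C=\{\lambda>0,\ t>0,\ \eta>0,\ \Psi\le t\}$. This set is convex because $\Psi$ and $\sum_k|\theta_k|^2/\lambda_k$ are jointly convex.

The strict inequalities do not change the infimum. Indeed, $\Psi\ge0$, and finiteness of $\Psi$ forces $\eta\ge0$. Multiplying $\lambda$ by $1+\varepsilon$ then makes $\eta$ positive without increasing $\Psi$. The certificate and the value now follow from Proposition 2.1 and Theorem 3.1.

**Running time.** Let $S=\mathbb E|z|^2$ and $U=4S+3+6\sum_k\rho_k^2$. Intersect $\mathcal C$ with the half-space on which the objective is at most $U$.

The resulting set contains the unit ball around $(0,5\cdot\mathbf1,4S+2)$, since on that ball $\eta\ge1/2$ and $M\le4S\le t$. It has an explicit outer bound, since $t\le U$, $\lambda_k\le U/\rho_k^2$, and

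$$(w-w^*)^\top\Sigma(w-w^*)=\mathrm{Regret}_0(w)\le\Psi\le U,$$

where $w^*$ is the nominal least-squares solution. Membership is an exact rational test.

Weak optimization returns a nearly feasible and nearly optimal point. A slight contraction toward the center of the inner ball makes it feasible. □

### D.2 Proof of Theorem 3.3 (Hardness)

**Part (i).** Let $A\succeq0$ be nonzero, and fix a small $\zeta>0$. Since $\max_\sigma\sigma^\top A\sigma\ge\operatorname{tr}A$, adding $\zeta(\operatorname{tr}A/K)I$ changes this maximum by a factor at most $1+\zeta$. So we may assume $A\succ0$.

Compute a rational $K\times K$ matrix $B$ with $(1-\zeta)A^{-1}\preceq B^\top B/K\preceq(1+\zeta)A^{-1}$. Form the noise instance in which $x$ is uniform on the rows of $B$ and their negatives. This is an empirical distribution on $4K$ points, with $\Sigma=B^\top B/K$. Choose $\rho$ small enough that $\kappa\le1$. By (7), $\mathrm{OPT}/\rho^2$ is within a factor $1\pm O(\zeta)$ of $\max_\sigma\sigma^\top A\sigma$. This proves (i).

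**Part (ii): a predictor that reveals $\kappa$.** Take the features of a noise instance with parameter $\kappa$. Add a modality $x_*$ with budget $3/5$, and replace the response by $y=\frac35x_*+\frac45\xi$. Here $x_*$ and $\xi$ are uniform signs, independent of each other and of the old features. By symmetry and convexity, setting the old coefficients to zero does not increase $\phi$.

Let $f(w,\kappa)$ be the worst-case regret of the predictor $wx_*$. Put $\beta=\frac35-w$, so that $\|r\|^2=\beta^2+\frac{16}{25}$. Consider a witness with coefficient $v_*$ on $x_*$ whose old part has $L^2$ norm $h$. It has $a=v_*\beta/\|r\|$ and $b^2=\frac{16}{25}v_*^2/\|r\|^2+h^2$, and the largest contribution of the old blocks to the right side of (1) is $\kappa h$. Optimizing over $(v_*,h)$ in Proposition 3.1 gives

$$\sqrt{f(w,\kappa)}=\max\Big\{s\|r\|+|w|\sqrt{\tfrac9{25}-\tau^2}\ :\ s^2\le\kappa^2+\tfrac{25}{16}\big(\sqrt{1-s^2}\,|\beta|+\tau\|r\|\big)^2\Big\},$$

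where $s\in[0,1]$ and $\tau\in[0,\frac35]$.

The left side of the constraint minus its right side is strictly increasing in $s$. The largest feasible $s$ is therefore continuous in the other variables, and $f$ is continuous, including at $\kappa=0$. Since $\|x_*+\delta_*\|\ge2/5$, the functions $f(\cdot,\kappa)$ are uniformly strongly convex. Their minimizers $w(\kappa)$ are thus unique and continuous in $\kappa$.

At $\kappa=1$ we have $\sqrt f=\|r\|+\frac35|w|$, so $w(1)=0$. At $\kappa=0$ we have $\sqrt{f(\frac35,0)}=\frac35$, whereas the choice $(s,\tau)=(\frac{24}{25},\frac35)$ gives $\sqrt{f(0,0)}\ge\frac{24}{25}$. So $w(0)\ne0$. By continuity, some $\kappa_1=\gamma^j$ with $j\geq0$ satisfies $w(\kappa_1)\ne w(\gamma\kappa_1)$.

By strong convexity and continuity, there are absolute constants $\varepsilon_0,\zeta>0$ and a rational threshold that separates two sets: the $(1+\varepsilon_0)$-approximate minimizers for $|\kappa-\kappa_1|\le\zeta$, and those for $|\kappa-\gamma\kappa_1|\le\zeta$.

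**Part (ii): the reduction.** Start from an instance of part (i), where $\kappa$ is proportional to $\rho$. Theorem 3.2 estimates $\kappa/\rho$ within a factor arbitrarily close to $1/\gamma$. So we can reset $\rho$ to ensure $\kappa\in[\gamma\kappa_1-\zeta',\kappa_1+\zeta']$, for any fixed $\zeta'\ll\zeta$.

Find a $(1+\varepsilon_0)$-optimal predictor for the augmented instance, and compare its coefficient on $x_*$ with the threshold. This excludes either $\kappa\ge\kappa_1-\zeta$ or $\kappa\le\gamma\kappa_1+\zeta$. We have then approximated $\kappa^2/\rho^2$ within a constant factor smaller than $\pi/2$, which is NP-hard. □

### D.3 Proof of Proposition 3.2 (Few modalities)

By Proposition 3.1, $\sqrt{\phi(w)}\ge t$ holds exactly when there are $v\in\mathbb R^d$ and nonnegative scalars $a,b,c,s,\sigma,n_k,m_k,\tau_k,\nu_k$ satisfying

$$v^\top\Sigma v=a^2+b^2=s^2+c^2=1,\quad\sigma^2=\|r\|^2,\quad\sigma a=g\cdot v,\quad n_k^2=|v_k|^2,\quad m_k^2=|\theta_k|^2,$$

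$$\tau_k^2+\nu_k^2\le\rho_k^2,\qquad sb\le ca+\sum_k\tau_kn_k,\qquad s\sigma+\sum_k\nu_km_k\ge t.$$

With squared slack variables, these become $O(K)$ rational quadratic equations. Bisection therefore evaluates $\phi$ to any accuracy in polynomial time. The function $\phi$ is convex, and its minimizers satisfy $(w-w^*)^\top\Sigma(w-w^*)\le U$, with $U$ as in Appendix D.1. Convex minimization with an evaluation oracle completes the proof. □

## E Proofs of Section 3.3 (Vector Responses)

*Proof of Theorem 3.4.* Let $L\subset H$ be the span of the features. Write $y-Wx=r^*+e$, with the coordinates of $e$ in $L$ and those of $r^*$ in $L^\perp$. With projections acting coordinatewise,

$$\mathrm{Regret}_\delta=\|\Pi_\delta(r^*+e-W\delta_x+\delta_y)\|^2.$$

Let $\rho_y$ be the budget of the response, or $0$ if it is fixed. For a feasible mixture, put

$$V^2=\sum_j\omega_j\|W\delta_x^j\|^2,\qquad B^2=\sum_j\omega_j\|\Pi_{\delta^j}r^*\|^2.$$

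The square root of its mean regret is at most $B+\|e\|+V+\rho_y$. By Proposition 2.1, it suffices to prove

$$\|e\|+V+\rho_y\le\sqrt{2\phi}\qquad\text{and}\qquad B^2\le5\phi.\tag{8}$$

**Linear perturbations.** Choose a matrix $M$ with $M\Sigma M^\top=\sum_j\omega_j\mathbb E[\delta_x^j(\delta_x^j)^\top]$. For $t<1$ close to $1$, both perturbations $\delta_x=\pm tMx$ are feasible and leave the span $L$ unchanged. One of them satisfies $\|e-W\delta_x\|^2\ge\|e\|^2+t^2V^2$. Take $\delta_y\in L^m$ of norm $\rho_y$, aligned with $e-W\delta_x$. Letting $t\to1$ gives $\sqrt\phi\ge(\|e\|^2+V^2)^{1/2}+\rho_y$. This implies the first bound in (8).

**Reflection.** The isometry $J=2\Pi_L-I$ fixes $x$ and $e$ and negates $r^*$. If $\delta\in\mathcal U$, then $J\delta\in\mathcal U$, and its regret is $\|\Pi_\delta(-r^*+e-W\delta_x+\delta_y)\|^2$. Averaging the two regrets gives

$$\phi\ge\|\Pi_\delta r^*\|^2\qquad\text{for all }\delta\in\mathcal U.\tag{9}$$

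**Bounding $B$.** By the singular value decomposition, there are orthonormal $f_i\in L^\perp$ and $\sigma_1\ge\sigma_2\ge\dots\ge0$ with $\|\Pi r^*\|^2=\sum_i\sigma_i^2\|\Pi f_i\|^2$ for every orthogonal projection $\Pi$. We pad this sequence with zeros as needed. Define the operator

$$C=\sum_j\omega_j\Pi_L(I-\Pi_{\delta^j})\Pi_L\quad\text{on }L,\qquad T=\operatorname{tr}C.$$

Then $0\preceq C\preceq I$. Each $\Pi_{\delta^j}$ has rank at most $d=\dim L$, so the numbers $\sum_j\omega_j\|\Pi_{\delta^j}f_i\|^2\in[0,1]$ have sum at most $T$. Consequently,

$$B^2\le T\sigma_1^2,\qquad\text{and}\qquad B^2\le\frac Tn\sum_{i\le n}\sigma_i^2\quad\text{for integers }1\le n\le T.\tag{10}$$

We may assume $T>0$. Set $n=\max(1,\lfloor(T+1)/2\rfloor)$.

**A width bound.** Let $\mathcal K$ be the compact set of all $a\in L$ with $|\mathbb E[ax_k]|\le\rho_k$ for every feature block, where $\rho_0=0$. Then $\max_{a\in\mathcal K}\langle a,Xv\rangle=N(v)$. We claim that every subspace $S\subset L$ with $\dim S<n$ satisfies

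$$\max_{a\in\mathcal K}\operatorname{dist}(a,S)^2\ge\gamma^2(T-n+1).\tag{11}$$

Let $\Pi'$ project onto $L\cap S^\perp$, and let $T'=\operatorname{tr}(\Pi'C)\ge T-n+1>0$. Let $\xi$ be a centered Gaussian element of $L$ with covariance $C$, and write $\mathbf E$ for expectation over $\xi$. Define the Gaussian vectors $v$ and $\zeta$ by $Xv=\Pi'\xi$ and $\zeta=\mathbb E[\xi x]$.

Since $(I-\Pi_{\delta^j})x=-(I-\Pi_{\delta^j})\delta_x^j$, we have $\mathbf E|\zeta_k|^2\le\rho_k^2$ for every feature block, including block $0$. By Cauchy–Schwarz and (4),

$$T'=\mathbf E[\zeta\cdot v]\le\sum_k\rho_k(\mathbf E|v_k|^2)^{1/2}\le\gamma^{-1}\mathbf E\,N(v)\le\gamma^{-1}\sqrt{T'}\,\max_{a\in\mathcal K}\|\Pi'a\|.$$

This proves (11).

**Maximal volume.** As in Auerbach's lemma, choose $a_1,\dots,a_n\in\mathcal K$ to maximize their Gram determinant. By (11) the determinant is positive, and each $a_i$ has squared distance at least $\gamma^2(T-n+1)$ from the span of the others. The reciprocals of these squared distances are the diagonal entries of the inverse Gram matrix.

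Let $q_1\ge\dots\ge q_n$ be the nonzero eigenvalues of $Q=\frac1n\sum_ia_i\otimes a_i$, with orthonormal eigenvectors $h_i\in L$. Taking the trace of the inverse Gram matrix gives

$$\frac1n\sum_i\frac1{q_i}\le\frac{n}{\gamma^2(T-n+1)}.\tag{12}$$

**Turning $n$ directions.** Take $0\le s_i<\sqrt{\min(1,q_i)}$. Obtain $L'$ from $L$ by replacing each $h_i$ with $\sqrt{1-s_i^2}\,h_i+s_if_i$ and keeping their orthogonal complement in $L$. Let $\delta_x=\Pi_{L'}x-x$ and $\delta_y=0$. Every $u\in L$ satisfies

$$\|u-\Pi_{L'}u\|^2=\sum_is_i^2\langle u,h_i\rangle^2\le\langle u,Qu\rangle.$$

Summing over the coordinates of a block shows that $\delta\in\mathcal U$. Since all $s_i<1$, we have $\Pi_\delta=\Pi_{L'}$. Passing to the limit in (9) gives

$$\phi\ge\sum_{i\le n}\sigma_i^2\min(1,q_i).$$

If $T<1$, then $n=1$ and $q_1\ge\gamma^2T$, so $\phi\ge\gamma^2B^2$ by (10).

If $T\ge1$, then $2n-1\le T\le3n$, and the right side of (12) is at most $\pi/2$. Since $\min(1,q)\ge1-1/(4q)$, the average of $\min(1,q_i)$ is at least $1-\pi/8>3/5$. Chebyshev's sum inequality and (10) give $\phi\ge\frac35\sum_{i\le n}\sigma_i^2\ge B^2/5$. This completes (8). □

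## F Proofs of Section 4 (Logistic Regression)

Let $\psi=\ell'$, which takes values in $(0,1)$ and is $\frac14$-Lipschitz. We have $\ell(t-u)\le\ell(t)-\psi(t)u+u^2/8$. Taking $t=w\cdot(x+\delta)$ and $u=4\Pi_\delta\psi(t)$ gives

$$\mathrm{Regret}_\delta(w)\ge2\,\|\Pi_\delta\,\psi(w\cdot(x+\delta))\|^2.\tag{13}$$

Put $h(t)=\min(t,t^2)$. Assumption 4.1 and convexity give $R(w^*+v)-R(w^*)\ge\mu h(\|Xv\|)$ for all $v$. Smoothness gives $\mu\le1/8$.

### F.1 Proof of Theorem 4.1 (Bounded price)

Let $r=\psi(Xw^*)$. By optimality of $w^*$, it is orthogonal to the features. Set

$$e=\|X(w-w^*)\|,\qquad N=N(w),\qquad\bar\kappa=\min(1,\kappa),\qquad T=e+N+\bar\kappa.$$

Define $T_\alpha$ in the same way from $N_\alpha$ and $\kappa_\alpha$. We prove

$$\phi(w)\ge\tfrac14\mu^3h(T),\qquad\phi_\alpha(w)\le2\mu^{-2}h(T_\alpha),\tag{14}$$

and then find $\alpha$ with $T_\alpha\le2T$. The theorem follows because $h(2T)\le4h(T)$.

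**First lower bound.** Write $w-w^*=ev$ with $\|Xv\|=1$, and let $\delta_k=t\rho_k(Xv)\,w_k/|w_k|$. For all but at most one $t\in(0,1)$, the vector $x+\delta$ is an invertible linear image of $x$. The optimal risk is then unchanged, while $R_\delta(w)=R(w+tNv)$. Hence $\phi(w)\ge\mu h(e+N)$.

If $e+N\ge\mu\bar\kappa$, then $e+N\ge\mu T/2$, and the first bound in (14) follows.

**Second lower bound.** We first show that $\|r\|\ge\mu/2$. If $w^*=0$, then $\|r\|=1/2$. Otherwise take $v=w^*/\|Xw^*\|$, so that

$$\mu\le R(w^*+v)-R(w^*)\le\mathbb E(Xv)_+\le\mathbb P(Xw^*>0)^{1/2}\le2\|r\|.$$

By (3), $\sup_{\delta\in\mathcal U}\|\Pi_\delta r\|=\bar\kappa\|r\|$. Also $\|\psi(w\cdot(x+\delta))-r\|\le(e+N)/4$ on $\mathcal U$. If $e+N<\mu\bar\kappa$, then $T\le2\bar\kappa$, and (13) gives

$$\phi(w)\ge2(\mu\bar\kappa/4)^2\ge\mu^2T^2/32\ge\tfrac14\mu^3h(T).$$

**Upper bound.** Let $\delta\in\mathcal U_\alpha$. If $T_\alpha>\mu$, then

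$$\mathrm{Regret}_\delta(w)\le R_\delta(w)\le\log2+T_\alpha\le2\mu^{-2}h(T_\alpha).$$

Suppose instead that $T_\alpha\le\mu$, so that $T_\alpha=e+N_\alpha(w)+\kappa_\alpha$. Take any competitor $w'$ and put $s=\|X(w'-w^*)\|$. Smoothness gives

$$R_\delta(w)\le R(w^*)+\langle r,w\cdot\delta\rangle+T_\alpha^2/8.$$

Convexity gives $R_\delta(w')\ge R(w')+\langle\psi(Xw'),\,w\cdot\delta+(w'-w)\cdot\delta\rangle$, and hence

$$R_\delta(w')\ge R(w^*)+\mu h(s)+\langle r,w\cdot\delta\rangle-\tfrac14sN_\alpha(w)-\kappa_\alpha(s+e).$$

Subtracting, and using $\kappa_\alpha e\le T_\alpha^2/4$, we obtain

$$\mathrm{Regret}_\delta(w)\le\tfrac38T_\alpha^2+\sup_{s\ge0}\{T_\alpha s-\mu h(s)\}\le\Big(\frac38+\frac1{4\mu}\Big)T_\alpha^2\le2\mu^{-2}h(T_\alpha).$$

**Choice of weights.** Apply Theorem 3.1(i) and (3) to the same features, with an independent sign as fixed response, the zero predictor, and all budgets multiplied by a small constant. This gives $\inf_\alpha\kappa_\alpha\le\sqrt{\pi/2}\,\kappa$.

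Choose $\alpha'$ with $\kappa_{\alpha'}\le\sqrt2\,\kappa$ and $\sum_k\alpha_k'\rho_k^2=1$. Let $\alpha_k''=|w_k|/(\rho_kN)$, or $\alpha''=\alpha'$ if $N=0$. Then $\alpha=(\alpha'+\alpha'')/2$ satisfies $N_\alpha(w)\le\sqrt2\,N$ and $\kappa_\alpha\le2\kappa$. Hence $T_\alpha\le2T$. □

### F.2 Proof of Proposition 4.1 (Failure of weighting)

In both examples the law of $x$ is symmetric, so $w=0$ minimizes $\phi$ and every $\phi_\alpha$. Write $\ell(t)=\log2+t/2+\chi(t)$, where $\chi(t)=\log\cosh(t/2)$. We use the bounds

$$\max\Big(0,\ \frac{|t|}2-\log2,\ \frac{t^2}8-\frac{t^4}{192}\Big)\le\chi(t)\le\min\Big(\frac{t^2}8,\frac{|t|}2\Big).$$

**Part (i).** Let $\varepsilon\le1/162$. Let $x$ take each of the values $\pm e_1,\pm e_2$ with probability $\varepsilon/2$, and equal $0$ otherwise. Let $\rho_1=\rho_2=0.9\varepsilon$. For $\delta\in\mathcal U$, bound $\chi$ below by $|t|/2-\log2$ on $\{x\ne0\}$ and by $0$ elsewhere:

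$$R_\delta(v)-\log2\ \ge\ \frac\varepsilon2\,(|v_1|+|v_2|)\big(1-0.9-0.9\sqrt{2\varepsilon}\big)-2\varepsilon\log2\ \ge\ -2\varepsilon\log2.$$

Thus $\mathrm{OPT}\le2\varepsilon\log2$.

Every weighted ball allows the coordinate $k$ of smaller weight to be translated by $-1.25\varepsilon$, because $1.25^2\le2\cdot0.9^2$. Under that shift, the competitor $v=te_k/\varepsilon$ with $t>0$ satisfies

$$\log2-R_\delta(v)\ge\frac{5t}8-\frac{25t^2}{128}-\frac t2.$$

At $t=8/25$ the right side equals $1/50$. The price is therefore at least $1/(100\,\varepsilon\log2)$, which is unbounded as $\varepsilon\to0$.

**Part (ii).** Let $x$ be uniform on $\{\pm1\}^K$, with scalar modalities and common budget $\rho=1/(10K)$. Since $\mathbb E(v\cdot x)^4\le3|v|^4$, Assumption 4.1 holds with $w^*=0$ and $\mu=1/10$. The loss is 1-Lipschitz, and $\mathbb E|v\cdot\delta|\le\sqrt K\rho|v|$ on $\mathcal U$. Hence

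$$\mathrm{OPT}\le\sup_{s\ge0}\{\sqrt K\rho s-h(s)/10\}=\tfrac52K\rho^2.$$

Every weighted ball allows its cheapest coordinate to be translated by $t=K^{1/p}\rho\le1$. By (13), the regret of $w=0$ is then at least $t^2/(2+2t^2)\ge t^2/4$. The ratio is at least $K^{2/p-1}/10$. □
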